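# Matrix B-Splines: Existence on Arbitrary Knots and Optimal Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector-valued inverse problems with total-variation regularization are solved by the splines of a matrix differential operator $\mathbf L$. Guillemet and Unser identified the existence and the expression of the corresponding B-splines as the main obstacle to a numerical resolution. We construct these matrix B-splines for every invertible $\mathbf L$, on arbitrary knots of small enough mesh size. They are explicit, compactly supported, and have compactly supported duals. After a fixed differential change of the unknown, they are stable in every $L_p$, uniformly in the knots. For the original unknown, the scalar theory does not carry over. On a grid of step $h$, the best $L_2$ condition number of any local basis or frame has the exact order $h^{-\gamma}$. The exponent $\gamma$ is an explicit rational number that need not be an integer, and our B-splines attain it. It vanishes if and only if $s\mathbf L(s)^{-1}\mathbf L'(s)$ is bounded at infinity. We also treat systems with fewer controls than states and derive an exact, banded discretization of the inverse problem.

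**Keywords:** vector splines, B-splines, condition number, Popov form, inverse problems

## 1 Introduction

In this paper, we study the local representation of vector-valued splines. These are the solutions $\mathbf f:\mathbb R\to\mathbb R^D$ of

$$\mathbf L\{\mathbf f\}=\mathbf Q\mathbf m,\qquad \mathbf m=\sum_i a_i\,\mathbf e_{d_i}\delta_{x_i}.\tag{1}$$

Here, $\mathbf L$ is a $(D\times D)$ matrix differential operator (MDO) with constant real coefficients, $\mathbf Q\in\mathbb R^{D\times D'}$, and $(\mathbf e_d)$ is the canonical basis of $\mathbb R^{D'}$. The basic case is $\mathbf Q=\mathbf I$. The case $D'<D$ describes systems with fewer controls than states.

Guillemet and Unser [1] proved that such splines solve vector-valued inverse problems with total-variation regularization. Their solutions are written with shifts of the causal Green's matrix $\mathbf G_{\mathbf L}$, which in general are not local and may grow exponentially. They leave open the existence and the expression of matrix B-splines [1, Section 6.1], with the expectation that these would be better conditioned.

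### 1.1 B-Splines for a Scalar Operator

For $\mathrm L=\mathrm D^N$, two theorems underlie the numerical use of splines. The theorem of Curry and Schoenberg [2] states that divided differences of the Green's function form a compactly supported basis on any knot sequence. The theorem of de Boor [3] states that the condition number of this basis in $L_p$ is bounded independently of the knots. There are counterparts for other scalar operators [4, 5, 6], and such bases lead to exact discretizations of scalar inverse problems [7, 8].

### 1.2 Obstacles in the Vector-Valued Case

The two obvious reductions to the scalar case fail. The Smith form diagonalizes $\mathbf L$, but its left factor turns the Dirac masses in (1) into derivatives of Dirac masses. One can instead apply the adjugate of $\mathbf L$ to the B-spline of $\det(\mathbf L)$. Already for $\mathbf L=\mathbf I\mathrm D$ with $D=2$, this gives generators of zero mean, whose shifts are not a Riesz basis.

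Minimizing the supports does not work either. In Section 6.2, the shortest basis degenerates as the grid is refined, while a longer one remains stable.

### 1.3 Contributions

- **Existence and Expression.** Theorem 1 gives an explicit basis of matrix B-splines with local duals. Each component of $\mathbf m$ may have its own knots. This covers the solutions produced by both the inner and the outer norms of [1].

- **Stability on Arbitrary Knots.** Theorem 1 also extends the theorem of de Boor. Stability holds in every $L_p$ for a variable $\mathbf g=\mathbf W\{\mathbf f\}$, where the MDO $\mathbf W$ does not depend on the knots. No bound on mesh ratios is needed.

- **Optimal Conditioning.** Theorem 2 determines, up to constants, the best $L_2$ condition number for $\mathbf f$ itself on uniform grids. The lower bound applies to all local bases and frames, including those that are redundant or not shift-invariant. Our B-splines attain it. Corollary 1 characterizes the operators for which the theorem of de Boor holds with no change of variable.

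- **Exact Discretization.** Proposition 3 turns the inverse problem of [1], restricted to a grid, into a problem with a banded regularizer.

### 1.4 Related Work

- **Scalar Splines.** Our dual functions adapt the functionals of de Boor and Fix [9] and the cutoff argument of de Boor [3]. Local bases for generalized scalar splines appear in [4, 5], and cardinal B-splines for scalar rational operators in [6]. The closest work with several generators is [10], which builds shortest bases for sums of scalar polynomial spline spaces on the integers.

- **Shift-Invariant Spaces.** On one fixed uniform grid, compactly supported generators can be studied through minimal polynomial bases [11] and the theory of shift-invariant spaces [12, 13]. We use the Fourier fiberization of [12]. These results do not address nonuniform knots or uniformity as $h\to0$.

- **System Theory.** The factorization in Section 2 is classical. It is a coprime matrix fraction [14] whose denominator is in shifted Popov form [15], and $\mathbf g$ is a flat output [16]. The vector-valued splines of [17, 18] solve quadratic problems and are studied by variational and control methods. We know of no earlier counterpart of Theorems 1 and 2 for coupled systems.

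### 1.5 Notations

We identify an MDO with a polynomial matrix by replacing the derivative $\mathrm D$ with $s$. The adjoint $\mathbf P^\star$ of $\mathbf P$ has the symbol $\mathbf P(-s)^\intercal$. If $\det\mathbf P\ne0$, then the null space $\mathcal N_{\mathbf P}$ consists of exponential polynomials and has dimension $\deg\det\mathbf P$. Moreover, $\mathbf P$ has a unique causal Green's matrix $\mathbf G_{\mathbf P}$, and $\mathbf G_{\mathbf P}^\star=\mathbf G_{\mathbf P}(-\cdot)^\intercal$ is a Green's matrix of $\mathbf P^\star$ [1, Section 3.2].

For $\mathbf r\in\mathbb Z^{D'}$, we write $s^{\mathbf r}=\mathrm{diag}(s^{r_1},\dots,s^{r_{D'}})$. We set $\hat{\mathbf f}(u)=\int\mathbf f(t)\mathrm e^{-ut}\mathrm dt$, and $^\dagger$ is the conjugate transpose. The constants $C$, and those implied by $\asymp$, never depend on the knots, on $h$, on $p$, or on the support length $S$.

## 2 Normal Form of a Matrix Differential Operator

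### 2.1 Spline Spaces and Set of Assumptions

A *knot system* $X=(X_1,\dots,X_{D'})$ consists of locally finite subsets of $\mathbb R$, each unbounded above and below. The points of $X_d$ are the knots of *type* $d$. The *mesh size* $h$ is the supremum of the gaps between consecutive knots of the same type. The knots are *shared* if all the $X_d$ are equal.

Let $\mathcal S(X)$ be the space of distributions that satisfy (1) with $x_i\in X_{d_i}$, with no growth condition on the $a_i$. For a $(D'\times D')$ MDO $\mathbf P$, we define $\mathcal S_{\mathbf P}(X)$ in the same way from the equation $\mathbf P\{\mathbf g\}=\mathbf m$. We set $N=\deg\det\mathbf L$ and $\mathbf H(s)=\mathbf L(s)^{-1}\mathbf Q$.

**Assumption 1.** One has that $\det\mathbf L\ne0$, and $\mathbf Q$ is injective.

**Assumption 2.** There is no $\mathbf a\in\mathbb R^{D'}\setminus\{\mathbf 0\}$ for which $\mathbf H(s)\mathbf a$ is a polynomial.

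Assumption 2 excludes splines that are supported at a single point. For shared knots, it entails no loss of generality. Indeed, the excluded vectors, together with $\mathbf 0$, form a subspace, and their splines $\mathbf H(\mathrm D)\mathbf a\delta_x$ are already local. The locally finite sums of these splines form a direct summand of $\mathcal S(X)$. The other summand is obtained by restricting $\mathbf Q$ to a complementary subspace.

### 2.2 Normal Operators

**Definition 1.** A $(D'\times D')$ MDO $\mathbf P$ is *normal*, with orders $N_1,\dots,N_{D'}$, if
$$[\mathbf P(s)]_{d,c}=\delta_{d,c}\,s^{N_d}+\sum_{j<N_d}p_{d,c,j}\,s^j .$$
We then set $N'=\sum_dN_d=\deg\det\mathbf P$, $K=\max_dN_d$, and $\Lambda=\sum_{d,c,j}|p_{d,c,j}|$.

Proposition 1, which is proved in Appendix A.1, reduces (1) to a normal equation without changing $\mathbf m$.

**Proposition 1.** *Let Assumption 1 hold and fix weights $\mathbf r\in\mathbb Z^{D'}$. There exist a normal MDO $\mathbf P$ and MDOs $\mathbf R,\mathbf W$ with the following properties.*

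1. *One has that $\mathbf L\mathbf R=\mathbf Q\mathbf P$ and $\mathbf W\mathbf R=\mathbf I$.*
2. *Let $n_d=N_d-r_d$. As $s\to\infty$, $s^{-\mathbf r}\mathbf P(s)s^{-\mathbf n}$ tends to an upper-triangular matrix $\mathbf P_\infty$ with unit diagonal.*
3. *If $\mathbf r=\mathbf 0$ and Assumption 2 holds, then $N_d\ge1$ for all $d$.*
4. *Let $\mathcal N_0$ be a complement of $\mathbf R\mathcal N_{\mathbf P}$ in $\mathcal N_{\mathbf L}$. Then, $\mathcal S(X)=\mathbf R\mathcal S_{\mathbf P}(X)\oplus\mathcal N_0$. Every locally finite sum of compactly supported splines lies in the first summand. If $D'=D$, then $N'=N$ and $\mathcal N_0=\{\mathbf 0\}$.*

The space $\mathcal N_0$ has dimension $N-N'$. It accounts for the uncontrollable modes, which no compactly supported splines can generate. We call $\mathbf g=\mathbf W\{\mathbf f\}$ the *flat output* of $\mathbf f=\mathbf R\{\mathbf g\}$.

## 3 Matrix B-Splines on Arbitrary Knots

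In this section, we fix a factorization from Proposition 1 in which all $N_d\ge1$.

### 3.1 Construction

Enumerate the knots and their types as $(x_i,d_i)_{i\in\mathbb Z}$, in increasing lexicographic order. The *value at the knot $i$* of a vector function $\mathbf w$ is the scalar $w_{d_i}(x_i)$.

Let $t_{i,d,0}<t_{i,d,1}<\cdots$ be the knots of type $d$ whose index is at least $i$. The set $T_i$ collects, for each $d$, the indices of the first $N_d$ of them. Thus, $T_i$ has $N'$ elements and $i\in T_i\subset\{i\}\cup T_{i+1}$. We set
$$J_{i,d}=[t_{i,d,0},t_{i,d,N_d}],\qquad J_i=J_{i,d_i},\qquad \ell_i=|J_i| .$$
The convex hull $I_i$ of $\bigcup_dJ_{i,d}$ is contained in $[x_i,x_i+(K+1)h]$.

Fix a basis of $\mathcal N_{\mathbf P^\star}$ and let $\mathbf v_i\in\mathbb R^{N'}$ list the values of its elements at the knot $i$. We say that $X$ is *admissible* if $(\mathbf v_j)_{j\in T_i}$ is a basis of $\mathbb R^{N'}$ for every $i$. Equivalently, interpolation on $T_i$ by $\mathcal N_{\mathbf P^\star}$ is uniquely solvable.

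**Proposition 2.** *Every knot system with*
$$h\le h_0:=\frac1{(K+1)(1+2\Lambda)}$$
*is admissible. The shared grid $h\mathbb Z$ is admissible for all $h>0$ outside a discrete set.*

Some restriction is needed even in the scalar case. For $\mathrm D^2+1$ on $\pi\mathbb Z$, every compactly supported spline vanishes at the knots, so that such splines cannot generate the cosine.

**Definition 2.** Let $X$ be admissible and let $c=d_i$. Define $\alpha_{i,j}$ and $\pi_i$ by
$$\mathbf v_i=\sum_{j\in T_{i+1}}\alpha_{i,j}\mathbf v_j,\qquad \pi_i=\frac1{(N_c-1)!}\prod_{j=1}^{N_c-1}(t_{i,c,j}-x_i).$$
The *matrix divided difference* at the knot $i$ is the measure
$$\boldsymbol\Delta_i=\frac1{\pi_i}\Big(\mathbf e_{d_i}\delta_{x_i}-\sum_{j\in T_{i+1}}\alpha_{i,j}\,\mathbf e_{d_j}\delta_{x_j}\Big).\tag{2}$$
The *B-spline* $\boldsymbol\beta_i$ and its flat output $\mathbf b_i$ are
$$\boldsymbol\beta_i=(\mathbf G_{\mathbf L}\mathbf Q)*\boldsymbol\Delta_i,\qquad \mathbf b_i=\mathbf G_{\mathbf P}*\boldsymbol\Delta_i.\tag{3}$$

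Each B-spline combines at most $N'+1$ shifted columns of $\mathbf G_{\mathbf L}\mathbf Q$ and requires one linear system of size $N'$. For shared knots, the $D'$ B-splines attached to the same location are the columns of a $(D\times D')$ *matrix B-spline*.

### 3.2 Main Result

Let $B_i$ be the polynomial B-spline of order $N_{d_i}$ with the knots $t_{i,d_i,0},\dots,t_{i,d_i,N_{d_i}}$, normalized by $\int B_i=\ell_i/N_{d_i}$. The proofs of Proposition 2 and Theorem 1 are in Appendix A.2.

**Theorem 1.** *Let $X$ be admissible.*

1. ***Locality.*** *One has that $\boldsymbol\beta_i=\mathbf R\{\mathbf b_i\}$. Both $\boldsymbol\beta_i$ and $\mathbf b_i$ are supported in the convex hull of the knots in $\{i\}\cup T_{i+1}$, hence in $[x_i,x_i+Kh]$. For shared knots, this hull consists of at most $K$ cells.*
2. ***Local duals.*** *There are explicit test functions $\tilde{\mathbf b}_i$, supported in $I_i$, such that $\langle\mathbf b_j,\tilde{\mathbf b}_i\rangle=\delta_{i,j}$.*
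3. ***Basis.*** *Every $\mathbf f\in\mathcal S(X)$ has a unique, locally finite expansion*
$$\mathbf f=\mathbf q+\sum_{i\in\mathbb Z}c_i\boldsymbol\beta_i,\qquad \mathbf q\in\mathcal N_0.$$
*Its coefficients are $c_i=\langle\mathbf W\{\mathbf f-\mathbf q\},\tilde{\mathbf b}_i\rangle$. If $\mathbf f$ is compactly supported, then $\mathbf q=\mathbf 0$ and the sum is finite.*

*If $h\le h_0$, then the following also holds.*

4. ***Shape.*** *Every component of $\mathbf b_i-B_i\mathbf e_{d_i}$ is bounded in absolute value by $2\Lambda\ell_i$.*
5. ***Stability.*** *There is a constant $C$, which depends only on $N'$ and $\Lambda$, such that, for all $1\le p\le\infty$ and all sequences $(c_i)$,*
$$C^{-1}\big\|(\ell_i^{1/p}c_i)\big\|_{\ell_p}\le\Big\|\sum_ic_i\mathbf b_i\Big\|_{L_p}\le C\big\|(\ell_i^{1/p}c_i)\big\|_{\ell_p}.\tag{4}$$

The knots of different types need not interlace or have comparable densities. Item 3 also provides knot insertion: every B-spline is a finite combination of the B-splines of any finer admissible system.

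## 4 Optimal Conditioning of Local Bases

Inequality (4) measures the flat output. We now measure $\mathbf f$ itself, which requires the splines to be functions.

**Assumption 3.** One has that $\mathbf H(s)\to\mathbf 0$ as $s\to\infty$. Equivalently, $\mathbf G_{\mathbf L}\mathbf Q$ contains no Dirac mass and no derivative of one.

Let $\mathcal H_h$ be the space of square-integrable splines with shared knots $h\mathbb Z$. A *frame* is a family $(\boldsymbol\varphi_l)\subset\mathcal H_h$ such that
$$A_1\|\mathbf f\|_{L_2}^2\le\sum_l|\langle\mathbf f,\boldsymbol\varphi_l\rangle|^2\le A_2\|\mathbf f\|_{L_2}^2,\qquad\mathbf f\in\mathcal H_h,$$
with $0<A_1\le A_2<\infty$. Its *condition number* is $\sqrt{A_2/A_1}$ for the best constants. For a Riesz basis, this is the usual condition number. For an integer $S\ge1$, the frame is *$S$-local* if each $\boldsymbol\varphi_l$ is supported in $S$ consecutive cells.

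### 4.1 The Conditioning Exponent

For $j\ge1$, the subspaces $\{\mathbf a:\mathbf H(s)\mathbf a=O(s^{-j})\}$ decrease from $\mathbb R^{D'}$ to $\{\mathbf 0\}$. We change the basis of $\mathbb R^{D'}$ so that each of them is spanned by canonical vectors. This does not affect spline spaces with shared knots.

Let $r_d\ge1$ be the order of decay of $\mathbf H(s)\mathbf e_d$. Then,
$$\mathbf H(s)s^{\mathbf r}=\mathbf H_\infty+O(1/s),\tag{5}$$
and the columns of $\mathbf H_\infty$ that have the same $r_d$ are linearly independent.

We apply Proposition 1 with these weights. The matrix
$$\mathbf R(s)s^{-\mathbf n}=(\mathbf H(s)s^{\mathbf r})(s^{-\mathbf r}\mathbf P(s)s^{-\mathbf n})$$
is bounded at infinity. The column $d$ of $\mathbf R$, which is nonzero, therefore has degree at most $n_d$. Hence, $n_d\ge0$ and $N_d\ge1$, so that Section 3 applies.

Consider the polynomial matrix $\mathbf F=\begin{bmatrix}\mathbf R\\ \mathbf P\end{bmatrix}$. The *weight* $w(\mathfrak m)$ of a minor $\mathfrak m$ of $\mathbf F$ is the sum of the $n_c$ over its columns, plus the sum of the $r_d$ over the rows that it takes from $\mathbf P$.

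**Definition 3.** Let $\mu_j(t)$ be the minimum of $w(\mathfrak m)-t\deg\mathfrak m$ over the nonzero $(j\times j)$ minors of $\mathbf F$, with $\mu_0=0$. The *conditioning exponent* is
$$\gamma=\max_{0\le t\le1}\big(\mu_{D'}(t)-\mu_{D'-1}(t)\big).\tag{6}$$

### 4.2 Main Result

Theorem 2 and Corollary 1 are proved in Appendix A.3.

**Theorem 2.** *Under Assumptions 1 and 3, there exist $h_1,C>0$ such that the following holds for $0<h\le h_1$.*

1. *The functions $h^{n_{d_i}-1/2}\boldsymbol\beta_i$ form a $K$-local Riesz basis of $\mathcal H_h$, with condition number at most $Ch^{-\gamma}$.*
2. *For every $S\ge1$, every $S$-local frame of $\mathcal H_h$ has condition number at least $C^{-1}S^{-N'-1}h^{-\gamma}$.*
3. *The exponent is rational and satisfies $\max_dn_d\le\gamma\le\sum_dn_d=N'-\sum_dr_d$.*

In particular, $\gamma$ depends only on the spline spaces, and either $\gamma=0$ or $\gamma\ge1$. In the second case, a bounded condition number requires supports whose number of cells grows at least like a power of $1/h$.

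**Corollary 1.** *Under Assumptions 1 and 3, the following are equivalent.*

1. *For some fixed $S$ and some sequence $h\to0$, the spaces $\mathcal H_h$ have $S$-local frames with bounded condition numbers.*
2. *One has that $r_1+\dots+r_{D'}=N'$.*
3. *The matrix $\mathbf R$ is constant.*
4. *Inequality (4) holds with $\boldsymbol\beta_i$ in place of $\mathbf b_i$, with one constant for all $p$ and all shared knots with $h\le h_0$.*

*If $D'=D$, then they are also equivalent to the following.*

5. *The matrix $s\mathbf L(s)^{-1}\mathbf L'(s)$, where $\mathbf L'=\mathrm d\mathbf L/\mathrm ds$, is bounded as $s\to\infty$.*

Item 5 holds whenever $\mathbf L$ is row-reduced, which means that the highest-order coefficients of its rows form an invertible matrix.

## 5 Exact Discretization of Inverse Problems

The problem of [1] is to minimize
$$E(\mathbf y,\mathbf V\{\mathbf f\})+\lambda\|\mathbf m\|\quad\text{subject to}\quad\mathbf L\{\mathbf f\}=\mathbf Q\mathbf m,\tag{7}$$
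where $\mathbf m$ is a finite vector measure. The norm is either *inner* (the total variation for a norm on $\mathbb R^{D'}$) or *outer* (a monotone norm of the vector of componentwise total variations).

We assume that $\mathbf V=(\boldsymbol\nu_m)_{m=1}^M$ consists of compactly supported distributions for which $\boldsymbol\eta_m=\mathbf Q^\intercal(\mathbf G_{\mathbf L}^\star*\boldsymbol\nu_m)$ is continuous. Take shared knots $(\tau_k)$ with $h\le h_0$, and an interval $\Omega=[\tau_0,\tau_{k_0}]$ whose interior contains the supports of the $\boldsymbol\nu_m$. In this interior, $\mathbf f=\mathbf p+(\mathbf G_{\mathbf L}\mathbf Q)*(1_\Omega\mathbf m)$ for some $\mathbf p\in\mathcal N_{\mathbf L}$, and the measurements are
$$\langle\boldsymbol\nu_m,\mathbf f\rangle=\langle\boldsymbol\nu_m,\mathbf p\rangle+\int_\Omega\boldsymbol\eta_m^\intercal\,\mathrm d\mathbf m.\tag{8}$$

The discrete problem is
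$$\mathcal J_X=\inf_{(c_i),\ \mathbf q\in\mathcal N_0}E\Big(\mathbf y,\mathbf V\{\mathbf q\}+\sum_ic_i\mathbf V\{\boldsymbol\beta_i\}\Big)+\lambda\Big\|1_\Omega\sum_ic_i\boldsymbol\Delta_i\Big\|,\tag{9}$$
where the sums run over $\tau_{-K}\le x_i\le\tau_{k_0}$. By (2), its regularization matrix is banded, with at most $N'+1$ nonzero entries per column. A point sample involves at most $D'(K+1)$ of the $c_i$. Proposition 3 is proved in Appendix A.4.

**Proposition 3.**

1. *The value $\mathcal J_X$ is the infimum of (7) over the measures carried by $\{\tau_0,\dots,\tau_{k_0}\}$.*
2. *Suppose that (7) attains its minimum $\mathcal J^\star$ and that $E(\mathbf y,\cdot)$ is locally Lipschitz. Suppose also that each $\boldsymbol\eta_m$ is twice continuously differentiable inside each cell of $\Omega$, with $|\boldsymbol\eta_m''|\le C$. Then, $0\le\mathcal J_X-\mathcal J^\star\le Ch^2$.*

On a fixed bounded window, the regularity hypothesis holds for point samples that are located at knots.

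## 6 Examples

### 6.1 First-Order Systems

Let $\mathbf L=\mathbf I\mathrm D-\mathbf A$. If $\mathbf Q=\mathbf I$, then $\mathbf P=\mathbf L$ and $\gamma=0$. On shared knots, the matrix B-spline is $\mathrm e^{\mathbf A(t-\tau_k)}1_{[\tau_k,\tau_{k+1})}(t)$, up to an invertible right factor.

Suppose instead that $D'=1$ and that $(\mathbf A,\mathbf Q)$ is controllable. Then, $\mathbf P=\det\mathbf L$, $r_1=1$, and $\gamma=D-1$. If the eigenvalues of $\mathbf A$ have negative real parts, the shifts of $\mathbf G_{\mathbf L}\mathbf Q$ also form a Riesz basis. By (13) below, its Gram symbol is, up to normalization, comparable to $1+h^{-2}|\mathbf H(\mathrm i\xi/h)|^2$ for $|\xi|\le\pi$. Its condition number is therefore of order $h^{-1}$. Thus, for $D\ge3$ and fixed $S$, *every $S$-local basis is asymptotically worse conditioned than the Green's functions*. This is a reason to compute with the flat output.

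For the two masses of [1, Section 5.3.2], with damping coefficient $\kappa>0$, one finds that
$$\mathbf P=\mathrm D^2(\mathrm D+2\kappa),\qquad\mathbf R=\big(\mathrm D+\kappa,\ \kappa,\ \mathrm D(\mathrm D+\kappa),\ \kappa\mathrm D\big)^\intercal .$$
The flat output is a multiple of the position of the second mass, and the $\mathbf b_i$ are scalar exponential B-splines. Here, $\dim\mathcal N_0=1$ and $\gamma=2$.

### 6.2 A Triangular Operator and Its Transpose

Let $\mathbf Q=\mathbf I$ and
$$\mathbf L_1=\begin{bmatrix}\mathrm D^3&0\\ \mathrm D^2&\mathrm D\end{bmatrix},\qquad\mathbf L_2=\begin{bmatrix}\mathrm D^3&\mathrm D^2\\0&\mathrm D\end{bmatrix}.$$
For $\mathbf L_1$, one has that $\mathbf r=(2,1)$ and $N'=4$, so that $\gamma=1$. The operator $\mathbf L_2$ is normal, with $\mathbf r=(3,1)$ and $\gamma=0$. Its B-splines are 3-local and uniformly stable.

With zero weights, Proposition 1 gives for $\mathbf L_2$ the normal operator $\begin{bmatrix}\mathrm D^2&0\\ \mathrm D&\mathrm D^2\end{bmatrix}$, and hence a 2-local basis. Yet no 2-local frame is uniformly stable. Indeed, if an $\mathbf L_2$-spline is supported in two cells, then $\mathrm Df_1+f_2$ is the multiple of the hat function that has the same integral as $f_2$. It follows that $\|f_1\|_{L_2}\le Ch\|f_2\|_{L_2}$. Now apply (16) below to the spline $(B,0)$, where $B$ is a quadratic B-spline. This gives $A_1\le Ch^2A_2$.

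### 6.3 A Fractional Exponent

Let $\mathbf Q=\mathbf I$ and
$$\mathbf L=\begin{bmatrix}\mathrm D^2&\mathrm D^2-\mathrm D^3\\-\mathrm D^3&\mathrm D^4\end{bmatrix},\qquad\mathbf R=\begin{bmatrix}\mathrm D&\mathrm D-1\\1&1\end{bmatrix},\qquad\mathbf P=\begin{bmatrix}\mathrm D^2&0\\0&\mathrm D^3\end{bmatrix}.$$
Then, $\mathbf L\mathbf R=\mathbf P$, $\det\mathbf R=1$, $\mathbf r=(1,2)$, and $\mathbf n=(1,1)$. The entries of $\mathbf F$ give $\mu_1(t)=1-t$. The pairs (weight, degree) of its six maximal minors are
$$(2,0),\ (3,3),\ (4,4),\ (3,2),\ (4,3),\ (5,5).$$
Hence, $\mu_2(t)=\min(2,3-3t)$ and
$$\gamma=\max_{0\le t\le1}\min(1+t,\,2-2t)=\tfrac43 .$$
The best condition number is of order $h^{-4/3}$. It is governed by frequencies of order $h^{-1/3}$, between the scale of the operator and that of the grid.

## 7 Conclusion

Matrix B-splines exist and are given by (2) and (3). The basis theorem of Curry and Schoenberg extends to all invertible MDOs on fine knots. The stability theorem of de Boor extends to the flat output. It extends to the original unknown only under the conditions of Corollary 1. Otherwise, a loss of order $h^{-\gamma}$ on uniform grids is unavoidable, and our B-splines lose no more than that.

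We have not determined the optimal conditioning on nonuniform knots, or for $p\neq2$, when $\gamma>0$. An analog of the Cox–de Boor recurrence also remains to be found.

## A Appendix

### A.1 Proofs of Section 2

**Proof of Proposition 1.**

**Items 1–3.** Let $\mathcal P$ be the module of the $\mathbf a\in\mathbb R[s]^{D'}$ for which $\mathbf H\mathbf a$ is a polynomial. It contains $\det(\mathbf L)\mathbf e_d$ for every $d$. Order the monomials $s^j\mathbf e_d$ lexicographically by $(j-r_d,d)$. This is a well-ordering that is preserved by multiplication by $s$.

Let $N_d$ be the least $j$ such that $s^j\mathbf e_d$ is the leading monomial of an element of $\mathcal P$, and choose such an element with leading coefficient one. Call $s^j\mathbf e_c$ *standard* if $j<N_c$. Any nonstandard monomial can be cancelled by a multiple of a chosen element, at the price of smaller monomials. We may therefore assume that the nonleading monomials of the chosen elements are standard. These elements are then the columns of a normal matrix $\mathbf P$. The same division shows that they generate $\mathcal P$, since no nonzero element of $\mathcal P$ has a standard leading monomial.

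A nonleading monomial $s^j\mathbf e_c$ of the column $d$ satisfies $j-r_c\le n_d$, with strict inequality if $c\ge d$. This is Item 2. If $\mathbf r=\mathbf 0$ and $N_d=0$, then the column $d$ is a nonzero constant element of $\mathcal P$. This proves Item 3.

The matrix $\mathbf R=\mathbf H\mathbf P$ is polynomial and satisfies $\mathbf L\mathbf R=\mathbf Q\mathbf P$. Suppose that $\mathbf R(z)\mathbf v=\mathbf 0$ with $z\in\mathbb C$ and $\mathbf v\in\mathbb C^{D'}$. Then, $\mathbf P(z)\mathbf v=\mathbf 0$, and $\mathbf P(s)\mathbf v/(s-z)$ belongs to the complexification of $\mathcal P$. Since the columns of $\mathbf P$ generate this module, $\mathbf v/(s-z)$ is a polynomial, so that $\mathbf v=\mathbf 0$. Thus, $\mathbf R(z)$ is injective for every $z$. The invariant factors in its Smith form are therefore equal to one, which gives a polynomial left inverse $\mathbf W$.

**Item 4.** Clearly, $\mathbf R\mathcal S_{\mathbf P}(X)+\mathcal N_0\subset\mathcal S(X)$. Conversely, let $\mathbf f$ satisfy (1). Split $\mathbf m$ at the origin and convolve the two parts with the causal and anticausal Green's matrices of $\mathbf P$. This gives a solution of $\mathbf P\{\mathbf g\}=\mathbf m$, and $\mathbf p=\mathbf f-\mathbf R\{\mathbf g\}$ lies in $\mathcal N_{\mathbf L}$. The sum is direct because $\mathbf R\{\mathbf g\}\in\mathcal N_{\mathbf L}$ implies that $\mathbf g\in\mathcal N_{\mathbf P}$.

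The function $(\mathbf I-\mathbf R\mathbf W)\{\mathbf f\}=(\mathbf I-\mathbf R\mathbf W)\{\mathbf p\}$ is analytic. It therefore vanishes for compactly supported splines, and so for their locally finite sums. In that case, $\mathbf f=\mathbf R\mathbf W\{\mathbf f\}$ and $\mathbf Q\mathbf P\mathbf W\{\mathbf f\}=\mathbf Q\mathbf m$, so that $\mathbf W\{\mathbf f\}\in\mathcal S_{\mathbf P}(X)$. Finally, if $D'=D$, then $\det\mathbf R$ is a nonzero constant and $N'=N$. ∎

### A.2 Proofs of Section 3

Here, the $L_1$ norm of a vector function is the sum of the norms of its components.

**Lemma 1.** *Let $I$ be an interval with $|I|\le1/(1+2\Lambda)$. Let $\mathbf w$ be smooth, and suppose that each $w_d$ has $N_d$ distinct zeros in $I$. Then, for every $c$,*
$$\big|(-\mathrm D)^{N_c}w_c-[\mathbf P^\star\{\mathbf w\}]_c\big|\le2\Lambda\|\mathbf P^\star\{\mathbf w\}\|_{L_1(I)}\quad\text{on }I.$$

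**Proof.** Let $\sigma=\sum_d\|\mathrm D^{N_d}w_d\|_{L_1(I)}$. By Rolle's theorem, $\mathrm D^jw_d$ has a zero in $I$ for each $j<N_d$. Since $|I|\le1$, successive integrations give $|\mathrm D^jw_d|\le\sigma$ on $I$. Normality means that
$$[\mathbf P^\star\{\mathbf w\}]_c=(-\mathrm D)^{N_c}w_c+\sum_d\sum_{j<N_d}p_{d,c,j}(-\mathrm D)^jw_d.\tag{10}$$
The left-hand sides in the lemma therefore have a sum over $c$ of at most $\Lambda\sigma$. Integration gives $\sigma\le\|\mathbf P^\star\{\mathbf w\}\|_{L_1(I)}+\Lambda|I|\sigma$, and $\Lambda|I|\le1/2$. ∎

**Proof of Proposition 2.** Let $h\le h_0$ and let $\mathbf w\in\mathcal N_{\mathbf P^\star}$ vanish on $T_i$. By Lemma 1, each $w_c$ is on $I_i$ a polynomial of degree less than $N_c$. It has $N_c$ zeros, so that $\mathbf w=\mathbf 0$. Since $\dim\mathcal N_{\mathbf P^\star}=N'$, the system is admissible.

By translation invariance, the admissibility of $h\mathbb Z$ amounts to the nonvanishing of $D'$ determinants. These are entire functions of $h$ that are nonzero for small $h>0$. ∎

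**Proof of Theorem 1.** By construction, $\boldsymbol\Delta_i$ annihilates $\mathcal N_{\mathbf P^\star}$. We also use the following uniqueness property.

**(U)** *If $\mathbf g\in\mathcal S_{\mathbf P}(X)$ is compactly supported and $\mathbf P\{\mathbf g\}$ is carried by one set $T_i$, then $\mathbf g=\mathbf 0$.*

Indeed, $\mathbf P\{\mathbf g\}$ annihilates $\mathcal N_{\mathbf P^\star}$ by integration by parts. It then vanishes by admissibility, so that $\mathbf g$ is analytic.

**Item 1.** Both $\boldsymbol\beta_i$ and $\mathbf R\{\mathbf b_i\}$ solve $\mathbf L\{\mathbf f\}=\mathbf Q\boldsymbol\Delta_i$ and vanish near $-\infty$, so they are equal. For a test function $\boldsymbol\varphi$, the smooth function $\mathbf w=\mathbf G_{\mathbf P}^\star*\boldsymbol\varphi$ satisfies
$$\mathbf P^\star\{\mathbf w\}=\boldsymbol\varphi,\qquad\langle\mathbf b_i,\boldsymbol\varphi\rangle=\langle\boldsymbol\Delta_i,\mathbf w\rangle.\tag{11}$$
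If $\boldsymbol\varphi$ vanishes on the hull in question, then $\mathbf w$ agrees there with an element of $\mathcal N_{\mathbf P^\star}$, and $\langle\mathbf b_i,\boldsymbol\varphi\rangle=0$. The MDO $\mathbf R$ does not enlarge supports.

**Item 2.** Let $\boldsymbol\psi_i\in\mathcal N_{\mathbf P^\star}$ take the value $\pi_i$ at the knot $i$ and vanish at the other knots of $T_i$. Fix a smooth $\chi$ that equals $1$ on $(-\infty,1/3]$ and $0$ on $[2/3,\infty)$. Define
$$\chi_{i,d}(t)=\chi\Big(\frac{t-t_{i,d,0}}{|J_{i,d}|}\Big),\qquad[\mathbf w_i]_d=\chi_{i,d}\,[\boldsymbol\psi_i]_d,\qquad\tilde{\mathbf b}_i=\mathbf P^\star\{\mathbf w_i\}.$$
The function $\mathbf w_i$ equals $\boldsymbol\psi_i$ to the left of $I_i$ and vanishes to its right. Hence, $\tilde{\mathbf b}_i$ is supported in $I_i$.

We have that $\langle\mathbf b_j,\tilde{\mathbf b}_i\rangle=\langle\boldsymbol\Delta_j,\mathbf w_i\rangle$. At every knot of index greater than $i$, $\mathbf w_i$ vanishes because either $\boldsymbol\psi_i$ or the cutoff does. This gives $0$ for $j>i$ and $1$ for $j=i$. For $j<i$, each knot of $\boldsymbol\Delta_j$ either has an index less than $i$ or belongs to $T_i$. At all these knots, $\mathbf w_i$ agrees with $\boldsymbol\psi_i$. Thus, $\langle\boldsymbol\Delta_j,\mathbf w_i\rangle=\langle\boldsymbol\Delta_j,\boldsymbol\psi_i\rangle=0$.

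**Item 3.** The family $(I_i)$ is locally finite. By Proposition 1 and Item 2, it suffices to show that every $\mathbf g\in\mathcal S_{\mathbf P}(X)$ satisfies
$$\mathbf g=\sum_i\langle\mathbf g,\tilde{\mathbf b}_i\rangle\,\mathbf b_i.\tag{12}$$

Suppose first that $\mathbf g$ vanishes near $-\infty$. The measure $\boldsymbol\Delta_i$ has a nonzero atom at the knot $i$, and its other atoms have larger indices. We can thus solve $\mathbf P\{\mathbf g\}=\sum_{i\ge i_0}c_i\boldsymbol\Delta_i$ recursively. The uniqueness of causal solutions gives $\mathbf g=\sum_ic_i\mathbf b_i$, and Item 2 identifies the coefficients.

For a general $\mathbf g$, pick a point $\tau$ that is not a knot, and a set $T_i$ that lies to its left. Associate with each measure $\mathbf m$ on $T_i$ the element of $\mathcal N_{\mathbf P}$ that agrees with $\mathbf G_{\mathbf P}*\mathbf m$ to the right of $T_i$. This map is injective by (U), and bijective because both spaces have dimension $N'$. Some $\mathbf G_{\mathbf P}*\mathbf m$ therefore agrees with $\mathbf g$ near $\tau$. Gluing the two gives a spline that vanishes near $-\infty$ and equals $\mathbf g$ on $(\tau,\infty)$. Since (12) is a local identity and $\tau$ can be taken arbitrarily far to the left, it holds for $\mathbf g$.

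**Item 4.** Let $c=d_i$. In (11), subtract from $\mathbf w$ its interpolant on $T_{i+1}$ in $\mathcal N_{\mathbf P^\star}$. Both identities are preserved, and $\mathbf w$ now vanishes on $T_{i+1}$. We recall the Peano formula for divided differences [5],
$$[t_{i,c,0},\dots,t_{i,c,N_c}]\,w_c=\frac1{(N_c-1)!\,\ell_i}\int B_i\,\mathrm D^{N_c}w_c .$$
Its left-hand side equals $(-1)^{N_c}w_c(x_i)/\big((N_c-1)!\,\pi_i\ell_i\big)$. Therefore,
$$\langle\mathbf b_i,\boldsymbol\varphi\rangle=\frac{w_c(x_i)}{\pi_i}=\int B_i\,(-\mathrm D)^{N_c}w_c .$$
Since $B_i\ge0$, Lemma 1 on $I_i$ gives
$$|\langle\mathbf b_i-B_i\mathbf e_c,\boldsymbol\varphi\rangle|\le2\Lambda\ell_i\|\boldsymbol\varphi\|_{L_1(I_i)},$$
which is the claim.

**Item 5.** Let $\zeta_i=1_{J_i}+\ell_i1_{I_i}$. Since $0\le B_i\le1$, Item 4 gives $|\mathbf b_i|\le C\zeta_i$. We claim that $|\tilde{\mathbf b}_i|\le C\zeta_i/\ell_i$. Write
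$$\boldsymbol\psi_i=\omega\,\mathbf e_c+\boldsymbol\rho,\qquad\omega(t)=\frac1{(N_c-1)!}\prod_{j=1}^{N_c-1}(t_{i,c,j}-t).$$
The polynomial $\omega$ and its derivatives are bounded by one on $I_i$, so that $|\mathbf P^\star\{\boldsymbol\rho\}|\le C$ there. Moreover, $\boldsymbol\rho$ vanishes on $T_i$. Lemma 1 gives $|\mathrm D^{N_d}\rho_d|\le C$ on $I_i$. Rolle's theorem then gives, for $j\le N_d$,
$$|\mathrm D^j\rho_d|\le C\ \text{ on }I_i,\qquad|\mathrm D^j\rho_d|\le C|J_{i,d}|^{N_d-j}\ \text{ on }J_{i,d}.$$

For $j\ge1$, the function $\mathrm D^j\chi_{i,d}$ is supported in $J_{i,d}$ and bounded by $C|J_{i,d}|^{-j}$. By the Leibniz rule, the derivatives of $\chi_{i,d}\rho_d$ of order at most $N_d$ are bounded by $C$ on $I_i$. Likewise, $|\mathrm D^j\omega|\le\ell_i^{N_c-1-j}$ on $J_i$. The derivatives of $\chi_{i,c}\omega$ of order at most $N_c$ are thus bounded by $C/\ell_i$ on $J_i$, and they vanish on $I_i\setminus J_i$. The claim follows from (10).

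The intervals $J_i$ cover almost every point $N'$ times. If $t\in I_i$, then $J_i\subset[t-1,t+1]$. Hence,
$$\sum_i\zeta_i\le3N'\ \text{ a.e.},\qquad\int\zeta_i\le2\ell_i .$$
For $\mathbf g=\sum_ic_i\mathbf b_i$, we have that $c_i=\langle\mathbf g,\tilde{\mathbf b}_i\rangle$. For $p<\infty$, Hölder's inequality gives
$$|\mathbf g|^p\le C^p\sum_i|c_i|^p\zeta_i,\qquad\ell_i|c_i|^p\le C^p\int|\mathbf g|^p\zeta_i .$$
We integrate the first inequality and sum the second to obtain (4). The case $p=\infty$ follows directly from the same bounds. ∎

### A.3 Proofs of Section 4

We rescale the grid to $\mathbb Z$ by setting
$$\mathbf P_h(u)=h^{\mathbf r}\mathbf P(u/h)h^{\mathbf n},\qquad\mathbf R_h(u)=\mathbf R(u/h)h^{\mathbf n},\qquad\mathbf F_h=\begin{bmatrix}\mathbf R_h\\ \mathbf P_h\end{bmatrix},$$
and $\mathbf H_h(u)=\mathbf H(u/h)h^{-\mathbf r}=\mathbf R_h(u)\mathbf P_h(u)^{-1}$.

By the degree bounds of Proposition 1 and Section 4.1, $\mathbf F_h(u)$ is a polynomial in $(h,u)$. For every $h\ge0$, $\mathbf P_h$ is normal with the same orders as $\mathbf P$. The limit $\mathbf P_0(u)=u^{\mathbf r}\mathbf P_\infty u^{\mathbf n}$ is upper-triangular with diagonal entries $u^{N_d}$.

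**Lemma 2.** *For small $h$, uniformly in $|\xi|\le\pi$ and $\mathbf a\in\mathbb C^{D'}$,*
$$\sum_{k\ne0}\big|\mathbf H_h(\mathrm i(\xi+2\pi k))\,\mathbf a\big|^2\asymp|\mathbf a|^2.\tag{13}$$

**Proof.** By (5), $\|\mathbf H_h(u)-\mathbf H_\infty u^{-\mathbf r}\|\le Ch|u|^{-2}$ for $|u|\ge\pi$. The quadratic form in (13) therefore converges, uniformly in $\xi$, to the form associated with $\mathbf H_\infty u^{-\mathbf r}$. This limit is continuous in $\xi$.

If the limit form vanishes at $\mathbf a$, then the rational function $\mathbf H_\infty u^{-\mathbf r}\mathbf a$ has infinitely many zeros and vanishes identically. The columns of $\mathbf H_\infty$ with equal $r_d$ are independent, so that $\mathbf a=\mathbf 0$. Compactness concludes the proof. ∎

**Lemma 3.** *Item 3 of Theorem 2 holds. Moreover, for small $h$, the least singular value of $\mathbf F_h$ satisfies*
$$\min_{|\xi|\le\pi}\sigma_{\min}(\mathbf F_h(\mathrm i\xi))\asymp h^\gamma .$$

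**Proof.** The product of the $j$ largest singular values of a matrix is comparable to the largest modulus of its $(j\times j)$ minors. With $\xi=h\omega$, the minors of $\mathbf F_h(\mathrm i\xi)$ are $h^{w(\mathfrak m)}\mathfrak m(\mathrm i\omega)$.

Choose $\omega_0\ge1$ such that $|\mathfrak m(\mathrm i\omega)|\asymp|\omega|^{\deg\mathfrak m}$ for all nonzero minors and all $|\omega|\ge\omega_0$. Up to bounded factors, the range $\omega_0\le|\omega|\le\pi/h$ is described by $|\omega|=h^{-t}$ with $t\in[0,1]$. On this range,
$$\sigma_{\min}(\mathbf F_h(\mathrm i\xi))\asymp h^{\mu_{D'}(t)-\mu_{D'-1}(t)}.$$
For $|\omega|\le\omega_0$, we write
$$\mathbf F_h(\mathrm i\xi)=\begin{bmatrix}\mathbf R(\mathrm i\omega)\\h^{\mathbf r}\mathbf P(\mathrm i\omega)\end{bmatrix}h^{\mathbf n}.$$
The first factor is bounded and has the bounded left inverse $[\mathbf W(\mathrm i\omega)\ \ \mathbf 0]$. Hence, $\sigma_{\min}\asymp h^{\max_dn_d}$ throughout this range. It includes $\omega=\omega_0$, which corresponds to $t=0$. This proves the estimate, as well as $\gamma\ge\max_dn_d$.

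A nonzero maximal minor of $\mathbf R$ shows that $\mu_{D'}\le\sum_dn_d$. Since $\deg\mathfrak m\le w(\mathfrak m)$, we also have that $\mu_{D'-1}\ge0$ on $[0,1]$. Thus, $\gamma\le\sum_dn_d$. Finally, (6) maximizes a continuous piecewise-affine function with integer coefficients, so that $\gamma$ is rational. ∎

**Proof of Theorem 2.** We complexify $\mathcal H_h$ and apply the unitary dilation $\mathbf f\mapsto h^{1/2}\mathbf f(h\,\cdot)$. Neither operation changes frame bounds. The space then consists of the $\mathbf f\in L_2$ such that
$$\mathbf L(\mathrm D/h)\{\mathbf f\}=\mathbf Qh^{-\mathbf r}\sum_{k\in\mathbb Z}\mathbf a_k\delta_k .$$
Testing against the integer shifts of a narrow bump shows that $(\mathbf a_k)\in\ell_2$. With $\hat{\mathbf a}(u)=\sum_k\mathbf a_k\mathrm e^{-ku}$, the equation is equivalent to $\hat{\mathbf f}=\mathbf H_h\hat{\mathbf a}$ almost everywhere on the imaginary axis.

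For $|\xi|\le\pi$, define
$$\boldsymbol\theta_{\mathbf f}(\xi)=\mathbf P_h(\mathrm i\xi)^{-1}\hat{\mathbf a}(\mathrm i\xi).$$
Plancherel's theorem and the periodicity of $\hat{\mathbf a}$ give
$$\langle\mathbf f,\mathbf f'\rangle=\frac1{2\pi}\int_{-\pi}^\pi\boldsymbol\theta_{\mathbf f'}^\dagger\,\boldsymbol\Gamma_h\,\boldsymbol\theta_{\mathbf f}\,\mathrm d\xi.\tag{14}$$
Here, $\boldsymbol\Gamma_h(\xi)$ is the continuous Hermitian matrix defined by
$$\mathbf v^\dagger\boldsymbol\Gamma_h(\xi)\mathbf v=|\mathbf R_h(\mathrm i\xi)\mathbf v|^2+\sum_{k\ne0}|\mathbf H_h(\mathrm i(\xi+2\pi k))\mathbf P_h(\mathrm i\xi)\mathbf v|^2 .$$
By Lemma 2, this form is comparable to $|\mathbf F_h(\mathrm i\xi)\mathbf v|^2$. Lemma 3 then gives
$$\max_\xi\|\boldsymbol\Gamma_h(\xi)\|\le C,\qquad\varepsilon_h:=\min_\xi\lambda_{\min}(\boldsymbol\Gamma_h(\xi))\asymp h^{2\gamma}.\tag{15}$$

The map $\mathbf f\mapsto\boldsymbol\theta_{\mathbf f}$ is thus an isomorphism onto $L_2([-\pi,\pi],\mathbb C^{D'})$. For surjectivity, extend $\mathbf P_h\boldsymbol\theta$ periodically to obtain $\hat{\mathbf a}$. A shift of $\mathbf f$ by $k$ multiplies $\boldsymbol\theta_{\mathbf f}$ by $\mathrm e^{-\mathrm ik\xi}$.

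**Item 1.** The grid $\mathbb Z$ is admissible for $\mathbf P_0$. Indeed, let $\mathbf w\in\mathcal N_{\mathbf P_0^\star}$ vanish on some $T_i$. By triangularity, $w_1$ is a polynomial of degree less than $N_1$ with $N_1$ zeros, so it vanishes. The same argument then applies to $w_2$, and so on.

By (10), the solutions of $\mathbf P_h^\star\{\mathbf w\}=\mathbf 0$ with given initial values depend continuously on $h\ge0$. Hence, $\mathbb Z$ is admissible for $\mathbf P_h$ when $h$ is small, and the weights in (2) converge as $h\to0$.

Let $\mathbf b^h_c$ be the B-spline of $\mathbf P_h$ attached to the knot $(0,c)$, and let
$$\boldsymbol\Theta_h=[\hat{\mathbf b}^h_1\ \cdots\ \hat{\mathbf b}^h_{D'}].$$
This matrix is entire because the B-splines are compactly supported. It is the product of $\mathbf P_h(u)^{-1}$ with the transforms of the measures (2). It therefore converges uniformly to $\boldsymbol\Theta_0$ on $|u|=4$ and, by the maximum principle, on $|u|\le4$.

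Next, we identify the limit. Take the B-spline at the knot $(0,c)$ for the leading $(c\times c)$ block of $\mathbf P_0$, and pad it with zeros. By triangularity and (U), the result is $\mathbf b^0_c$. Its component $c$ is the cardinal polynomial B-spline of order $N_c$. Thus, $\boldsymbol\Theta_0$ is triangular and
$$|\det\boldsymbol\Theta_0(\mathrm i\xi)|=\Big|\frac{\sin(\xi/2)}{\xi/2}\Big|^{N'}\ge(2/\pi)^{N'},\qquad|\xi|\le\pi .$$
For small $h$, the matrices $\boldsymbol\Theta_h(\mathrm i\xi)$ and their inverses are therefore uniformly bounded.

The function $\mathbf f=\sum_{k,c}z_{k,c}\,\mathbf R_h\{\mathbf b^h_c\}(\cdot-k)$ has
$$\boldsymbol\theta_{\mathbf f}(\xi)=\boldsymbol\Theta_h(\mathrm i\xi)\sum_k\mathbf z_k\mathrm e^{-\mathrm ik\xi}.$$
By (14) and (15), these shifts form a Riesz basis with condition number at most $Ch^{-\gamma}$.

It remains to undo the dilation. Let $i$ be the index of the knot $(0,c)$ of $h\mathbb Z$. The compactly supported $\mathbf P$-splines $h^{\mathbf n}\mathbf b_c^h(\cdot/h)$ and $h^{n_c}\mathbf b_i$ have their knots in $\{i\}\cup T_{i+1}$. Both have the weight $h^{1-r_c}$ at the knot $i$, so they are equal by (U). Hence, $\mathbf R_h\{\mathbf b^h_c\}$ is the dilate of $h^{n_c-1/2}\boldsymbol\beta_i$.

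**Item 2.** Let $\Pi_k$ be the orthogonal projector onto the splines supported in $[k,k+S]$. Group the elements of an $S$-local frame according to an interval of this form that contains their support. In the group $k$, we have that $\langle\mathbf f,\boldsymbol\varphi_l\rangle=\langle\Pi_k\mathbf f,\boldsymbol\varphi_l\rangle$. The upper frame bound, applied to each $\Pi_k\mathbf f$, gives
$$A_1\|\mathbf f\|^2\le A_2\sum_k\|\Pi_k\mathbf f\|^2.\tag{16}$$

Let $\mathcal B$ be an orthonormal basis of the range of $\Pi_0$. It has at most $D'(S+1)$ elements. By (14) and Parseval's identity, (16) becomes
$$A_1\int_{-\pi}^\pi\boldsymbol\theta^\dagger\boldsymbol\Gamma_h\boldsymbol\theta\le A_2\sum_{\mathbf w\in\mathcal B}\int_{-\pi}^\pi|\boldsymbol\theta_{\mathbf w}^\dagger\boldsymbol\Gamma_h\boldsymbol\theta|^2\qquad\text{for all }\boldsymbol\theta\in L_2.\tag{17}$$

The key step is a bound on $\boldsymbol\theta_{\mathbf w}$ that does not depend on $h$. By Item 2 of Proposition 1, there is a $\varrho\ge1$ such that $s^{-\mathbf r}\mathbf P(s)s^{-\mathbf n}$ has a bounded inverse for $|s|\ge\varrho$. Since $\max_dr_d+\max_dn_d\le N'$, it follows that
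$$\|\mathbf P_h(u)^{-1}\|\le C\max(1,|u|^{-N'}),\qquad|u|\ge\varrho h.\tag{18}$$
We may assume that $1/S\ge\varrho h$. Otherwise, $S^{-N'-1}h^{-\gamma}\le\varrho^{N'}$ because $\gamma\le N'$, and the claim is trivial.

Let $\mathbf w\in\mathcal B$ have the weights $\mathbf a_0,\dots,\mathbf a_S$. Lemma 2 and Plancherel's theorem give $\sum_k|\mathbf a_k|^2\le C$. Hence, $|\hat{\mathbf a}(u)|\le C\sqrt S$ for $|\operatorname{Re}u|\le1/S$.

The function $\mathbf P_h^{-1}\hat{\mathbf a}$ is entire. Indeed, $\mathbf R_h\mathbf P_h^{-1}\hat{\mathbf a}=\hat{\mathbf w}$ is entire, and $\mathbf R_h$ has a polynomial left inverse. By (18), $\mathbf P_h^{-1}\hat{\mathbf a}$ is bounded by $CS^{N'+1/2}$ on the circle $|u|=1/S$, and on the imaginary axis outside this circle. The maximum principle extends the bound to the disc. Thus, $\boldsymbol\theta_{\mathbf w}$ is continuous and
$$|\boldsymbol\theta_{\mathbf w}(\xi)|\le CS^{N'+1/2},\qquad|\xi|\le\pi .$$

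Choose $\xi_0$ and a unit vector $\mathbf v$ such that $\boldsymbol\Gamma_h(\xi_0)\mathbf v=\varepsilon_h\mathbf v$. In (17), take for $\boldsymbol\theta$ the product of $\mathbf v$ with the indicator of an interval that shrinks to $\xi_0$. We obtain
$$A_1\varepsilon_h\le A_2\,\varepsilon_h^2\sum_{\mathbf w\in\mathcal B}|\boldsymbol\theta_{\mathbf w}(\xi_0)|^2\le CA_2\,\varepsilon_h^2\,S^{2N'+2}.$$
By (15), $A_2/A_1\ge C^{-1}S^{-2N'-2}h^{-2\gamma}$.

**Item 3** was proved in Lemma 3. ∎

**Proof of Corollary 1.** By Theorem 2, Item 1 implies that $\gamma=0$ and hence that $\mathbf n=\mathbf 0$, which is Item 2. Item 2 implies Item 3 because the column $d$ of $\mathbf R$ has degree at most $n_d$. If $\mathbf R$ is constant, then it is an injective matrix, and (4) gives Item 4. Item 4 with $p=2$ gives Item 1, since the $\boldsymbol\beta_i$ are complete in $\mathcal H_h$ by Theorem 2.

Now let $D'=D$. If $\mathbf R$ is constant, then $s\mathbf L^{-1}\mathbf L'=\mathbf R(s\mathbf P^{-1}\mathbf P')\mathbf R^{-1}$. This is bounded because
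$$\mathbf P=\mathrm{diag}(s^{N_d})(\mathbf I+O(1/s)),\qquad s\mathbf P'=\mathrm{diag}(s^{N_d})\,O(1).$$

Conversely, suppose that the rational matrix $s\mathbf L^{-1}\mathbf L'$ is bounded at infinity, and let $\mathbf A_\infty$ be its limit. The matrix $\mathbf Y=\mathbf Hs^{\mathbf r}$ satisfies
$$s\mathbf Y'=-(s\mathbf L^{-1}\mathbf L')\mathbf Y+\mathbf Y\,\mathrm{diag}(\mathbf r).$$
Letting $s\to\infty$ gives $\mathbf A_\infty\mathbf H_\infty=\mathbf H_\infty\mathrm{diag}(\mathbf r)$. The columns of $\mathbf H_\infty$ are thus eigenvectors of $\mathbf A_\infty$ with the eigenvalues $r_d$. Those with the same eigenvalue are independent, so that $\mathbf H_\infty$ is invertible. Taking determinants in (5) yields $\sum_dr_d=N=N'$. ∎

### A.4 Proofs of Section 5

**Proof of Proposition 3.**

**Item 1.** A spline with knots in $\{\tau_0,\dots,\tau_{k_0}\}$ has the expansion of Theorem 1. The terms that are omitted in (9) vanish near $\Omega$, so that its two costs coincide. Conversely, restrict a competitor $\mathbf q+\sum_ic_i\boldsymbol\beta_i$ to $(\tau_{-1},\tau_{k_0+1})$ and continue its first and last pieces as elements of $\mathcal N_{\mathbf L}$. The result has the same measurements and the innovation $\mathbf m=1_\Omega\sum_ic_i\boldsymbol\Delta_i$.

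**Item 2.** The lower bound follows from Item 1. Let $(\mathbf f,\mathbf m)$ be a minimizer of (7), and let $(\phi_k)$ be the piecewise-linear hat functions of the grid. Keep $\mathbf p$ in (8) and replace $\mathbf m$ with
$$\sum_{k=0}^{k_0}\Big(\int_\Omega\phi_k\,\mathrm d\mathbf m\Big)\delta_{\tau_k}.$$
The $\phi_k$ are nonnegative and sum to one, so that neither an inner nor an outer norm increases. In (8), this substitution amounts to replacing $\boldsymbol\eta_m$ with its piecewise-linear interpolant. Each measurement therefore changes by at most $Ch^2\|\mathbf m\|$. The local Lipschitz continuity of $E(\mathbf y,\cdot)$ concludes the proof. ∎
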